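# Constant, logarithmic or almost linear: the approximability of preventive maintenance scheduling with interval costs

Claude

*Autonomous unpublished manuscript*

**Keywords:** Maintenance scheduling; Integer optimization; Integrality gap; Extended formulations; Approximation algorithms; Inapproximability

## Abstract

In the preventive maintenance scheduling problem with interval costs (PMSPIC), $n$ components share set-up costs over $T$ time steps, and each component pays a cost for every interval between two of its maintenance actions. We study, for nonnegative costs, how well the problem can be approximated and how strong a compact linear model of it can be. The answer is governed by the monotonicity of the interval costs.

If shortening an interval at either end never raises its cost, the worst-case integrality gap of the standard flow model lies between $e/(e-1)$ and $2$. If this is assumed for the right end only, the model can be rounded within the factor $\ln n+\ln\ln n+6$ for $n\ge3$, whatever the horizon. The leading term is optimal for the model and, unless P = NP, for all polynomial-time algorithms.

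Our main result is that, without monotonicity, the factor $n$ obtained by scheduling the components separately is essentially optimal. For every $\varepsilon>0$, no polynomial-size linear relaxation with cost-independent constraints has gap $n^{1-\varepsilon}$, whichever inequalities and auxiliary variables it uses. This statement is unconditional. Under the exponential time hypothesis, no polynomial-time algorithm achieves that factor either. Both lower bounds hold when the set-up cost is constant and the interval costs depend only on the interval lengths. The hard instances have horizons far longer than their number of components.

## 1. Introduction

When the components of a system share a set-up cost, it pays to maintain several of them at once. Deciding which actions to group is a central subject of maintenance optimization; see Dekker, Wildeman, and van der Duyn Schouten (1997).

Gustavsson, Patriksson, Strömberg, Wojciechowski, and Önnheim (2014) formulated a very general finite-horizon version, the *preventive maintenance scheduling problem with interval costs* (PMSPIC). They modeled it by the flow formulation of Joneja (1990), proved that its linking inequalities define facets, and applied it to rail grinding, aircraft engines and wind farms. Interval costs have since been used in further wind power models (e.g., Yu & Strömberg, 2021).

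The polyhedral analysis was offered as a reason why the model is comparatively easy to solve. A facet, however, carries no bound on the distance between the relaxation and the optimum. This leaves two questions. For which interval costs is the flow model provably strong? Where it is weak, can further inequalities, another formulation, or another algorithm do better?

Guarantees are known for special cases. The *dynamic joint replenishment problem* (DJRP) is NP-hard (Arkin, Joneja, & Roundy, 1989). For time-independent item ordering costs it can be approximated within $2$ (Levi, Roundy, & Shmoys, 2006), $1.8$ (Levi, Roundy, Shmoys, & Sviridenko, 2008) and $1.791$ (Bienkowski et al., 2014). These analyses use holding costs that are sums over individual demands, which general interval costs are not.

With time-dependent component costs, the *opportunistic replacement problem* (ORP) contains set covering (Almgren et al., 2012). Rounding as for set covering then gives the factor $O(\log(nT))$; see Shen, Shu, Simchi-Levi, Teo, and Zhang (2009) for logarithmic guarantees in related inventory models. We know of no earlier guarantee for this case that is both sublinear in $n$ and independent of $T$.

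The general PMSPIC asks for one path per component such that the paths overlap as much as possible. For a related problem in general networks, Kakimura, Madarasi, Matuschke, and Varga (2025) give an approximation factor equal to the number of paths, and a logarithmic lower bound. Khodaverdian, Weitz, Wu, and Yosef (2016) give a linear lower bound for temporal Steiner networks with any fixed number of demands, and state it for acyclic networks as well. Unless P = NP, no such result for fixed $n$ holds for the PMSPIC. All components traverse one time axis in the same order, so each fixed $n$ is solved in polynomial time by dynamic programming over the latest maintenance times.

Table 1 summarizes our answers. The cost classes are defined in Section 2.3.

**Table 1.** Worst-case factors for nonnegative costs. The upper bounds are achieved in polynomial time and hold relative to the continuous relaxation of the flow model.

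| Interval costs | Upper bound | Lower bounds |
|---|---|---|
| Monotone at both ends | $2$ | $e/(e-1)-\varepsilon$ for the flow model |
| Monotone at the right end | $\ln n+\ln\ln n+6$ $(n\ge3)$ | $(1-\varepsilon)\ln n$ for the flow model, and for all polynomial-time algorithms unless P = NP |
| Arbitrary | $n$ | $n-\varepsilon$ for the flow model; $n^{1-\varepsilon}$ for all polynomial-size linear relaxations, and for all polynomial-time algorithms under the exponential time hypothesis |

The two $n^{1-\varepsilon}$ bounds are the main contribution. They hold for time-independent costs, the structure used in all three case studies of Gustavsson et al. Those case studies have nondecreasing deterioration functions, and the table shows how much this property is worth.

The lower bounds build on Dinur and Manurangsi (2018), who assign values to large subsets of the clauses of a formula and compare the subsets in pairs. Routes through only two subsets cannot give a gap beyond the order $\sqrt n$, so we use long routes. A maintenance time may then reveal part of the past and future of the routes passing through it, and the main work is to show that this does not help. Further borrowed tools are credited where they are used.

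Section 2 defines the problem and states the results. Sections 3–5 treat the three cost classes in turn, and Section 6 concludes.

## 2. The problem, the 0-1 ILP model, and the results

### 2.1. The PMSPIC

Let $\mathcal N:=\{1,\dots,n\}$, $\mathcal T:=\{1,\dots,T\}$ and $\mathcal I:=\{(s,t)\in\mathbb Z^2\mid 0\le s<t\le T+1\}$.

**Definition 1** (*PMSPIC*; Gustavsson et al., 2014). A schedule gives each component $i\in\mathcal N$ a set of maintenance times in $\mathcal T$, to which $0$ and $T+1$ are added. Component $i$ pays $c^i_{st}$ for each pair $s<t$ of its consecutive times. The set-up cost $d_t$ is paid once for each $t\in\mathcal T$ used by some component. A schedule of least total cost is sought. □

All costs are nonnegative rationals, listed explicitly. We put $d_0:=0$.

### 2.2. The 0-1 ILP model and its relaxations

The flow model is to

$$\text{minimize}\quad \sum_{t\in\mathcal T}d_tz_t+\sum_{i\in\mathcal N}\sum_{(s,t)\in\mathcal I}c^i_{st}x^i_{st},\tag{1a}$$

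$$\text{subject to}\quad \sum_{s<t}x^i_{st}=\sum_{r>t}x^i_{tr}\le z_t,\qquad i\in\mathcal N,\ t\in\mathcal T,\tag{1b}$$

$$\sum_{t>0}x^i_{0t}=1,\qquad i\in\mathcal N,\tag{1c}$$

with $x$ and $z$ binary. We write OPT for its optimal value and LP for that of its continuous relaxation.

In a fractional solution, $x^i$ is a convex combination of paths. Hence there is a random set $P^i$ of times, containing $0$ and $T+1$, in which $s$ and $t$ are consecutive with probability $x^i_{st}$. It satisfies $\Pr[t\in P^i]\le z_t$ for $t\in\mathcal T$, and for $a<b$,

$$\sum_{s\le a,\ t\ge b}x^i_{st}=\Pr[\,P^i\text{ has no point strictly between }a\text{ and }b\,].\tag{2}$$

For an optimal fractional solution, (1b) also gives

$$\sum_{(s,t)\in\mathcal I}(c^i_{st}+d_s)\,x^i_{st}\le \mathrm{LP},\qquad i\in\mathcal N.\tag{3}$$

**Definition 2** (*linear relaxation*). A linear relaxation for $(n,T)$ is a polyhedron, in the variables $(x,z)$ and any auxiliary variables, whose projection contains all feasible solutions to (1). It does not depend on the costs. Its *size* is its number of inequalities. It has *gap at most* $\rho$ on a class of instances if, for each of them, the objective (1a) is at least $\mathrm{OPT}/\rho$ on the whole polyhedron. □

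The following bound is the benchmark for what follows.

**Proposition 1.** *A schedule of cost at most $n\cdot\mathrm{LP}$ can be found in polynomial time. For every $n$, the supremum of $\mathrm{OPT}/\mathrm{LP}$ equals $n$.*

**Proof.** Give each component a shortest path for the arc costs $c^i_{st}+d_s$. By (3), each path costs at most LP.

For the lower bound, let $q\ge n$ be prime, $T=q^2$ and $d_t=1$. Identify $\mathcal T$ with the pairs $(j,a)\in\{0,\dots,q-1\}^2$ in lexicographic order. For component $i$, the intervals of the $q$ schedules $\{(j,\,ij+b\bmod q)\mid 0\le j<q\}$, $b=0,\dots,q-1$, are free. All other intervals cost $nq$. These schedules partition $\mathcal T$, so $z\equiv1/q$ gives $\mathrm{LP}\le q$. Two free schedules of different components share one time, so $\mathrm{OPT}\ge nq-\binom n2$. Let $q\to\infty$. □

### 2.3. Cost classes and main results

**Definition 3.** The costs are

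- *accumulating* if $c^i_{st}\le c^i_{s,t+1}$ for all $0\le s<t\le T$;
- *nested* if, in addition, $c^i_{s+1,t}\le c^i_{st}$ for all $1\le s<t-1$;
- *time-independent* if $d_t=d$, $c^i_{0t}=M_i(t)$, and $c^i_{st}=c_i^{\rm PM}+M_i(t-s)$ for $s\ge1$, where $c_i^{\rm PM}$ is a component cost and $M_i$ a deterioration function. □

Time-independent costs with nondecreasing $M_i$ are nested. Examples are renewal functions, cumulative hazards, and the step functions of rail grinding. The DJRP and the ORP with arbitrary time-dependent prices have accumulating costs, once each purchase is charged to the interval that it starts.

**Theorem 1.** *For nested costs, a schedule of cost at most $2\,\mathrm{LP}$ can be found in polynomial time. The supremum of $\mathrm{OPT}/\mathrm{LP}$ is at least $e/(e-1)$, even for time-independent costs with nondecreasing $M_i$.*

**Theorem 2.** *For accumulating costs and $n\ge3$, a schedule of cost at most $(\ln n+\ln\ln n+6)\,\mathrm{LP}$ can be found in polynomial time. For every $\varepsilon>0$ and all large $n$, some such instance has $\mathrm{OPT}\ge(1-\varepsilon)\ln n\cdot\mathrm{LP}$. Unless* P = NP, *no polynomial-time algorithm guarantees the factor $(1-\varepsilon)\ln n$ on this class for all large $n$.*

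We use the exponential time hypothesis (ETH) in the following form: satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $2^{o(m)}$ (Impagliazzo, Paturi, & Zane, 2001).

**Theorem 3.** *Fix $\varepsilon\in(0,1)$. Consider the time-independent instances with $d=1$, $c_i^{\rm PM}=0$, and nonnegative integer-valued functions $M_i$, not necessarily monotone.*

*(a) For every $\Gamma>0$ there are infinitely many $n$, and for each of them infinitely many $T$, such that every linear relaxation for $(n,T)$ with gap at most $n^{1-\varepsilon}$ on these instances has size greater than $T^{\Gamma}$.*

*(b) Unless the ETH fails, no polynomial-time algorithm finds a schedule of cost at most $n^{1-\varepsilon}\,\mathrm{OPT}$ on all these instances.*

Part (a) excludes every size bound of the form $f(n)\,T^{O(1)}$, and it needs no complexity assumption.

## 3. Nested costs

We say that the interval $(s,t)$ *covers* the periods $s+1,\dots,t$.

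**Lemma 1.** *Let the costs be accumulating, and let $F\subseteq\mathcal I$ cover the periods $1,\dots,T+1$. Then component $i$ has a schedule that uses only left ends of intervals in $F$ and has interval cost at most $\sum_{(s,t)\in F}c^i_{st}$.*

**Proof.** An inclusion-minimal subcover can be ordered so that $0=s_1<\dots<s_r$, $s_{j+1}\le t_j$ and $t_r=T+1$. Replace $t_j$ by $s_{j+1}$ for each $j<r$. □

### 3.1. Rounding

We open set-ups on a randomly shifted grid, as Levi et al. (2008) do for inventory problems.

**Proof of Theorem 1, upper bound.** Let $(x,z)$ be an optimal fractional solution, let $Y_t:=z_1+\dots+z_t$, and let $U$ be uniform on $[0,\frac12)$. Let $Z$ consist of the times $t\in\mathcal T$ for which $(Y_{t-1},Y_t]$ meets $U+\frac12\mathbb Z$. Then $\Pr[t\in Z]\le2z_t$.

Call a pair $a<b$ of consecutive elements of $Z\cup\{0,T+1\}$ a *cell*. For each cell, $\sum_{a<t<b}z_t<\frac12$. By (2), the intervals containing the cell have $x^i$-weight at least $\frac12$. Thus $2x^i$ is a fractional cover of the cells by intervals. The covering matrix has consecutive ones in each column and is therefore totally unimodular. So some integral cover costs at most $2\sum c^i_{st}x^i_{st}$.

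Shrink each interval of this cover to the union of the cells that it contains, discarding it if there are none. Left ends at $0$ stay at $0$, so nestedness shows that no cost increases. Lemma 1 now gives a schedule within $Z$.

The expected total cost is at most $2\,\mathrm{LP}$. There are only $O(T)$ possible sets $Z$, and each is evaluated by $n$ shortest path computations. □

### 3.2. A lower bound

**Proof of Theorem 1, lower bound.** Let $L$ be a large integer, $\ell_0:=\lceil L/e\rceil$, $H:=T+1:=L^2$ and $d:=1$. There is one component for each $\ell\in\{\ell_0,\dots,L\}$, with zero component cost. Let $M_\ell(u):=0$ for $u\le\ell$ and $M_\ell(u):=w_\ell$ for $u>\ell$, where

$$w_\ell:=H\Big(\frac1\ell-\frac1{\ell+1}\Big)\quad(\ell<L),\qquad w_L:=\frac HL .$$

Suppose that the longest distance between consecutive maintenance occasions, $0$ and $H$ included, is $g$. Then there are at least $H/g-1$ set-ups, and every component $\ell<g$ pays at least $w_\ell$. The sum telescopes, so $\mathrm{OPT}\ge H/\ell_0-1=(e+o(1))L$.

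Now let $z\equiv1/L$. Component $\ell$ follows each residue class modulo $\ell$ with weight $1/L$, and receives no maintenance with weight $1-\ell/L$. Hence

$$\mathrm{LP}\le\frac HL+\sum_{\ell=\ell_0}^{L-1}\Big(1-\frac\ell L\Big)w_\ell=\frac H{\ell_0}-\frac HL\sum_{\ell=\ell_0}^{L-1}\frac1{\ell+1}=(e-1+o(1))L.\qquad\square$$

## 4. Accumulating costs

### 4.1. Rounding independently of the horizon

A union bound over all periods would cost a factor $\log(nT)$. We instead allow failures and repair them locally, so that each interval is charged for at most two repairs. This is in the spirit of quasi-uniform sampling (Varadarajan, 2010).

**Proof of Theorem 2, upper bound.** Let $(x,z)$ be an optimal fractional solution, and let $\lambda:=\lceil\ln n+\ln\ln n\rceil+2$.

*Blocks.* Fix a component $i$. Put $b_0:=0$. While $b_{j-1}<T+1$, let $b_j$ be the least $b>b_{j-1}$ with

$$\Pr\big[P^i\cap(b_{j-1},b]\ne\emptyset\big]\ge1/\lambda .$$

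The process ends with some $b_J=T+1$. Block $j$ consists of the periods $b_{j-1}+1,\dots,b_j$. By the minimality of $b_j$ and (2), the intervals that cover all of block $j$ have $x^i$-weight at least $1-1/\lambda$.

*Repair costs.* Let $R_{ij}$ be the least cost of covering block $j$ by intervals priced at $c^i_{st}+d_s$. It is computable in polynomial time.

For $j<J$, condition $P^i$ on meeting $(b_j,b_{j+1}]$, an event of probability at least $1/\lambda$. The intervals of $P^i$ that cover a period of block $j$ then all end in $(b_{j-1},b_{j+1}]$. For $j=J$ the same holds without conditioning, with $b_{J+1}:=T+1$. Therefore

$$R_{ij}\le\lambda\sum_{(s,t):\ b_{j-1}<t\le b_{j+1}}(c^i_{st}+d_s)\,x^i_{st}.$$

Each interval occurs for at most two values of $j$, so (3) gives $\sum_jR_{ij}\le2\lambda\,\mathrm{LP}$.

*Sampling.* Perform $\lambda$ independent rounds. In each round, draw independent uniform numbers $U_s\in[0,1)$ for $s=0,\dots,T$, common to all components. Open time $s\ge1$ if $U_s<z_s$. Each component $i$ places consecutive segments of lengths $x^i_{st}$, $t>s$, starting from $0$, and selects $(s,t)$ if $U_s$ falls in the corresponding segment. By (1b), every selected interval starts at $0$ or at an open time. Each round has expected cost LP.

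A block *fails* if no selected interval of its component covers all of it. Selections at different times $s$ are independent, so a block fails with probability at most $e^{-\lambda(1-1/\lambda)}=e^{1-\lambda}$. Repair every failed block at the cost $R_{ij}$, and apply Lemma 1. The expected total cost is at most

$$\big(\lambda+2n\lambda e^{1-\lambda}\big)\,\mathrm{LP}.$$

Since $\lambda e^{-\lambda}$ decreases for $\lambda\ge1$, and $n\ge3$,

$$2n\lambda e^{1-\lambda}\le\frac2e\cdot\frac{\ln n+\ln\ln n+2}{\ln n}\le\frac6e<3 .$$

Together with $\lambda<\ln n+\ln\ln n+3$, this gives the claimed factor.

*Derandomization.* The quantity just bounded is the sampling cost, counted with multiplicity, plus the repair costs. Each random number has polynomially many distinguishable ranges. When some of the numbers are fixed, the conditional expectation is a sum of explicit products. The method of conditional expectations therefore applies. □

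### 4.2. The matching lower bounds

These follow from set covering, which Almgren et al. (2012) also used for the ORP.

**Proof of Theorem 2, lower bounds.** Let the sets $S_1,\dots,S_T$ cover $\mathcal N$, and let $d_t:=1$. Put $c^i_{0t}:=0$ for $t\le T$ and $c^i_{0,T+1}:=T+1$. For $s\ge1$, put $c^i_{st}:=0$ if $i\in S_s$, and $c^i_{st}:=T+1$ otherwise.

These costs are accumulating, OPT is the least size of a cover, and LP is at most the fractional covering number. Set covering is NP-hard to approximate within $(1-\varepsilon)\ln n$ (Dinur & Steurer, 2014), which proves the hardness claim.

For the gap, take $T=\lceil\ln^3n\rceil$ and put each element in each set independently with probability $1/\ln n$. By the Chernoff bound, with probability tending to one every element lies in at least $(1-\varepsilon)T/\ln n$ sets. Then $\mathrm{LP}\le\ln n/(1-\varepsilon)$.

A given family of $\lfloor(1-\varepsilon)\ln^2n\rfloor$ sets is a cover with probability at most $\exp(-n^{\varepsilon-o(1)})$. There are only $\exp(O(\ln^2n\,\ln\ln n))$ such families. Hence some instance has $\mathrm{OPT}/\mathrm{LP}\ge(1-\varepsilon)^2\ln n$, and $\varepsilon$ is arbitrary. □

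## 5. Time-independent costs without monotonicity

We encode a system of constraints as a PMSPIC instance. If the system is satisfiable, all components can share about $n^{1/h}$ maintenance occasions, where $h$ is any constant. If it is far from satisfiable, almost $n$ occasions are needed, on a logarithmic scale. Both parts of Theorem 3 follow from this construction.

### 5.1. The construction

A *constraint system* $\Phi$ is a list of $m$ constraints, each on at most three variables over a finite alphabet $\Sigma$. It is *$\eta$-far* if every assignment violates at least $\eta m$ constraints.

Fix an integer $h\ge5$ and a number $\eta\in(0,1)$. For a large integer $\kappa$, put

$$W:=2^{h-1},\qquad k:=2^\kappa,\qquad K:=2^{\kappa^2},\qquad q:=WK,\qquad n:=K^h .$$

We assume that $q^\kappa$ divides $m$.

**Types.** A *type* is a pair $\sigma=(j,\zeta)$, where $j\in\{1,\dots,W\}$ is its *layer* and $\zeta\in\mathbb F_K$. Identify the $q$ types with the elements of $\mathbb F_q$, and fix $D\subset\mathbb F_q$ with $|D|=q/k$.

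Assign to each constraint $C$ a polynomial $\pi_C$ over $\mathbb F_q$ of degree less than $\kappa$, using all such polynomials equally often. The type $\sigma$ *holds* $C$ if $\pi_C(\sigma)\in D$. Let $Q_C$ be the set of types that hold $C$. For a uniformly random constraint $C$,

$$\Pr[\,U\subseteq Q_C\,]=k^{-|U|}\qquad\text{for every set }U\text{ of at most }\kappa\text{ types}.\tag{4}$$

In particular, each type holds $m/k$ constraints.

**Nodes.** A *node* is a type together with an assignment to the variables of the constraints that the type holds. We add a source in layer $0$ and a sink in layer $W+1$. The total number of nodes satisfies

$$N\le q\,|\Sigma|^{3m/k}+2.\tag{5}$$

An *arc* is any pair of nodes in consecutive layers, directed towards the sink.

**Components.** The $n$ components are the polynomials $p$ over $\mathbb F_K$ of degree less than $h$. Fix distinct points $\xi_1,\dots,\xi_W\in\mathbb F_K$. The type of $p$ in layer $j$ is $(j,p(\xi_j))$. Thus the types of a component in any $h$ layers determine the component.

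A *$p$-arc* is an arc whose ends, other than the source and the sink, have types of $p$ and agree on their common variables. A *route* of $p$ is the sequence of the $W$ inner nodes of a source–sink path of $p$-arcs. It is *valid* if each of its nodes satisfies all constraints held by that node's type.

**Times.** Under time-independent costs, a component may take its intervals in any order. To control this, we place the nodes on the time axis using power sums, a standard way to obtain integers with distinct sums (cf. Bose & Chowla, 1962). The *boundary* of a list $E$ of arcs is the formal sum $\partial E:=\sum_{(v,v')\in E}([v']-[v])$.

**Lemma 2.** *There is an explicit injective map $\tau$ from the nodes to the integers, with $\tau(\mathrm{source})=0$, $\tau(\mathrm{sink})=T+1$ and $T\le N^{O(W^2)}$, such that every arc $(v,v')$ has positive length $\tau(v')-\tau(v)$ and the following hold.*

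*(i) Two lists of at most $W+1$ arcs with equal total lengths have equal boundaries.*

*(ii) A list of arcs of total length $T+1$ is, after reordering, a source–sink path.*

**Proof.** Number the nodes $1,\dots,N$. Put $\omega:=2W+2$, $B:=\omega N^\omega+1$ and $\psi(v):=\sum_{j=1}^{\omega}v^jB^{j-1}$.

Consider a sum of at most $\omega$ values of $\psi$. Its base-$B$ digits are the first $\omega$ power sums of the arguments, and the sum is less than $B^\omega$. By Newton's identities, the sum and the number of its terms determine the multiset of arguments.

Let $H:=(W+3)B^\omega$ and

$$\tau(v):=H\cdot\mathrm{layer}(v)+\psi(v)-\psi(\mathrm{source}).$$

This map is injective. Each arc length differs from $H$ by less than $B^\omega$, and $T+1$ differs from $(W+1)H$ by less than $B^\omega$.

(i) Let $E$ and $E'$ have equal total lengths. The $\psi$-sum over the heads of $E$ and the tails of $E'$ is then congruent modulo $H$ to the $\psi$-sum over the heads of $E'$ and the tails of $E$. Both sums have $|E|+|E'|\le\omega$ terms, so both are less than $H$ and they are equal. The two multisets coincide, which means that $\partial E=\partial E'$.

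(ii) Any $W+2$ arcs have total length greater than $(W+2)(H-B^\omega)=(W+1)H+B^\omega>T+1$. So the list has at most $W+1$ arcs. Comparing it with a source–sink path, (i) shows that its boundary is $[\mathrm{sink}]-[\mathrm{source}]$. An integral unit flow in an acyclic graph is a path. □

**Costs.** By (i), distinct arcs have distinct lengths. We define the instance $I(\Phi)$ by $d:=1$, $c_p^{\rm PM}:=0$, and the following deterioration functions.

- If $u$ is the length of a $p$-arc $(v,v')$, then $M_p(u)$ is $n$ times the number of constraints that the type of $v'$ holds and $v'$ violates. It is zero if $v'$ is the sink.
- For every other $u$, $M_p(u):=n$.

An assignment $\alpha$ to all variables determines one node of each type, and hence one route for each component. Let $S_\alpha$ be the solution that opens the times of these $q$ nodes and maintains each component along its route. Then

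$$\operatorname{cost}(S_\alpha)=q+n\sum_Cw_C\operatorname{viol}_C(\alpha).\tag{6}$$

Here $\operatorname{viol}_C\in\{0,1\}$ indicates that $C$ is violated, and $w_C\le nW$ counts the pairs $(p,j)$ such that the type of $p$ in layer $j$ holds $C$. In particular, $\mathrm{OPT}\le q$ if $\Phi$ is satisfiable.

Sections 5.2 and 5.3 prove the opposite bound.

**Proposition 2.** *There is a $\kappa_0$, depending only on $h$ and $\eta$, such that the following holds for $\kappa\ge\kappa_0$. If $\Phi$ is $\eta$-far, over any alphabet, then*

$$\mathrm{OPT}(I(\Phi))\ge K^{h-2}/W>n^{1-4/h}(q+1).$$

### 5.2. Overlapping routes are robustly connected

A *family* $\mathcal R$ is a nonempty list of nonempty sets of at most $W$ inner nodes. These sets are its *members*, and $V(\mathcal R)$ is their union.

A *walk* from $v$ to $v'$ is a sequence of members such that the first contains $v$, the last contains $v'$, and consecutive members intersect. The *types of the walk* are those of all nodes in its members.

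Call $\mathcal R$ *$\gamma$-balanced* if each $Y\subseteq V(\mathcal R)$ contains at most $(|Y|/|V(\mathcal R)|)^{1+\gamma}|\mathcal R|$ members. A subfamily $\mathcal R'$ maximizing $|\mathcal R'|/|V(\mathcal R')|^{1+\gamma}$ is $\gamma$-balanced. Hence every family $\mathcal R$ has a $\gamma$-balanced subfamily $\mathcal R'$ with

$$\frac{|\mathcal R'|}{|V(\mathcal R')|^{1+\gamma}}\ge\frac{|\mathcal R|}{|V(\mathcal R)|^{1+\gamma}}.\tag{7}$$

This notion and the expansion argument in the next lemma adapt the $\alpha$-maximal graphs of Tomon (2022), which go back to Komlós and Szemerédi.

**Lemma 3.** *Let $0<\gamma\le1$, and let $\mathcal R$ be $\gamma$-balanced with node set $V$, where $|V|\le n$. Let $Y\subseteq V$ satisfy $|Y|\ge y|V|>0$, and delete at most $\gamma y|\mathcal R|/8$ members. Then more than half of the nodes of $V$ lie in $Y$ or are reached from $Y$ by a walk of at most $\lceil3\gamma^{-1}\ln\log_2n\rceil+1$ remaining members.*

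**Proof.** Let $Y_j$ consist of $Y$ and the nodes reached by walks of at most $j$ remaining members. Put $y_j:=|Y_j|/|V|\ge y$.

By balance, at most $(1-y_j)|\mathcal R|$ members avoid $Y_j$. Every other member is either deleted or contained in $Y_{j+1}$. Applying balance to $Y_{j+1}$ gives

$$y_{j+1}^{1+\gamma}\ge y_j-\gamma y/8\ge(1-\gamma/8)\,y_j .$$

Put $\lambda_j:=\ln(1/y_j)$. While $y_j\le\frac12$, we have $-\ln(1-\gamma/8)\le\gamma/7\le\gamma\lambda_j/4$. Therefore

$$\lambda_{j+1}\le\frac{1+\gamma/4}{1+\gamma}\,\lambda_j\le e^{-\gamma/3}\lambda_j .$$

Since $\lambda_0\le\ln n$, the value $\lambda_j$ falls below $\ln2$ within the stated number of steps. □

From now on we use the parameters

$$\gamma:=h^{-2},\qquad R:=\lceil6\gamma^{-1}\ln\log_2n\rceil+1,\qquad L:=6RW,$$

$$r:=\lceil4k^L/\eta\rceil,\qquad\mu:=Lr^3,\qquad\theta:=\tfrac18\,\gamma\,2^{-2/\gamma}(2\mu)^{-L-1}.$$

For fixed $h$ and $\eta$, we have $L=O(\ln\kappa)$ and $\ln(1/\theta)=O(\kappa\ln^2\kappa)$, whereas $\log_2K=\kappa^2$. We may thus choose $\kappa_0$ so that, for all $\kappa\ge\kappa_0$,

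$$2L\le\kappa,\qquad\theta^h\ge1/K,\qquad K>2W^2.\tag{8}$$

We would like to connect nodes by many walks with disjoint sets of types. This can be impossible, since all walks leaving a node may be forced to use certain types. The next lemma confines this obstruction to a small *core* for each node. The cores are chosen by a maximality argument familiar from sunflower bounds (Alweiss, Lovett, Wu, & Zhang, 2021).

**Lemma 4.** *Let $\mathcal R$ be $\gamma$-balanced with at most $n$ nodes, and suppose that each type occurs in at most $\theta|\mathcal R|$ members. Then there are nodes $\rho_1,\dots,\rho_r$ and pairwise disjoint sets of types $A_1,\dots,A_r$ with the following properties.*

*(i) The set $A_a$ contains the type of $\rho_a$, and $|A_a|\le L$.*

*(ii) For $a\ne b$ there are $r^3$ walks from $\rho_a$ to $\rho_b$, each with at most $L$ types, whose sets of types are pairwise disjoint outside $A_a\cup A_b$.*

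**Proof.** Write $V:=V(\mathcal R)$. Suppose that $A_1,\dots,A_{a-1}$ have been chosen. Together they contain at most $Lr\le\mu$ types.

*Choosing $\rho_a$.* Discard the members containing any of these types. This removes at most $\mu\theta|\mathcal R|\le|\mathcal R|/2$ members. From the rest, take a $(\gamma/2)$-balanced subfamily $\mathcal R'$ as in (7), with node set $V'$. By (7) and the balance of $\mathcal R$,

$$\tfrac12\,|\mathcal R|\,(|V'|/|V|)^{1+\gamma/2}\le|\mathcal R'|\le|\mathcal R|\,(|V'|/|V|)^{1+\gamma}.$$

Hence $|V'|\ge2^{-2/\gamma}|V|$.

Apply Lemma 3 to $\mathcal R'$ with exponent $\gamma/2$, a single starting node and no deletions. Each node of $V'$ reaches more than half of $V'$ within $R$ members. So any two nodes of $V'$ are joined by a walk of at most $2R$ members of $\mathcal R'$.

Choose any $\rho_a\in V'$. For each $v\in V'$, fix such a walk from $\rho_a$ to $v$, and let $U_v$ be its set of types. Every $U_v$ contains the type of $\rho_a$, has at most $L$ elements, and avoids the earlier cores.

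*Choosing $A_a$.* Let $A_a$ be inclusion-maximal among the sets $A$ of types such that

$$|\{v\in V'\mid A\subseteq U_v\}|\ge(2\mu)^{-|A|}\,|V'|.$$

The empty set qualifies, so $A_a$ exists. It is contained in some $U_v$. Hence it has at most $L$ elements and avoids the earlier cores. By maximality, it contains the type of $\rho_a$. This proves (i).

*Avoiding other types.* Let $X$ be a set of at most $\mu$ types, disjoint from $A_a$. By maximality, for each $\sigma\in X$ fewer than $(2\mu)^{-|A_a|-1}|V'|$ nodes $v$ satisfy $A_a\cup\{\sigma\}\subseteq U_v$. So at least $\frac12(2\mu)^{-|A_a|}|V'|$ of the fixed walks avoid $X$. Their end nodes form a set $Y$ with

$$|Y|\ge y|V|,\qquad y:=\tfrac12(2\mu)^{-L}\,2^{-2/\gamma}.$$

At most $\mu\theta|\mathcal R|=\gamma y|\mathcal R|/8$ members of $\mathcal R$ contain a type in $X$. Delete them and apply Lemma 3 to $\mathcal R$ and $Y$. It follows that $\rho_a$ reaches more than half of $V$ by walks of at most $3R$ members that avoid $X$.

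*Proof of (ii).* If $|X|\le\mu$ and $X$ avoids $A_a\cup A_b$, the sets reached from $\rho_a$ and $\rho_b$ intersect. This gives a walk from $\rho_a$ to $\rho_b$ that avoids $X$ and has at most $6R$ members, hence at most $L$ types. Choose $r^3$ such walks successively. Each time, let $X$ consist of the types of the previous walks that lie outside $A_a\cup A_b$. Then $|X|\le Lr^3=\mu$ throughout. □

### 5.3. Proof of Proposition 2

Throughout this subsection, $\Phi$ is $\eta$-far and (8) holds. We first show that robust connectivity would produce a good assignment.

**Lemma 5.** *Let $\mathcal R$ be a $\gamma$-balanced family with at most $n$ nodes, whose members are contiguous parts of valid routes. Then some type occurs in more than $\theta|\mathcal R|$ members.*

**Proof.** Suppose not, and take the nodes, cores and walks of Lemma 4. Call a constraint $C$ *good* if both of the following hold:

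1. $A_a\subseteq Q_C$ for some index $a=a(C)$.
2. For each pair $a\ne b$, one of the $r^3$ walks from $\rho_a$ to $\rho_b$ has all its types outside $A_a\cup A_b$ in $Q_C$.

Consider any $j$ pairwise disjoint sets of at most $L$ types, and a random constraint $C$. By (4) and $2L\le\kappa$, the events that these sets lie in $Q_C$ are pairwise independent. Each has probability at least $k^{-L}$. By Chebyshev's inequality, the probability that none occurs is at most $k^L/j$. The fraction of constraints that are not good is therefore at most

$$\frac{k^L}r+r^2\cdot\frac{k^L}{r^3}\le\frac\eta2 .$$

For a good $C$, the type of $\rho_{a(C)}$ holds $C$. This node lies on a valid route, so it satisfies $C$. Give the variables of $C$ the values assigned by this node.

We claim that these choices are consistent. Let the good constraints $C$ and $C'$ share a variable, and suppose that $a:=a(C)$ differs from $b:=a(C')$. Take the walk from $\rho_a$ to $\rho_b$ that condition 2 provides for $C$. Each of its types lies in $A_a\subseteq Q_C$, in $A_b\subseteq Q_{C'}$, or in $Q_C$. So every node of the walk assigns a value to the shared variable.

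Consecutive nodes of a route agree, so this value is constant within each member. Consecutive members intersect, so it is constant along the walk. Thus $\rho_a$ and $\rho_b$ agree on the variable.

One assignment therefore satisfies all good constraints. This contradicts that $\Phi$ is $\eta$-far. □

A frequent type fixes one value of the polynomial $p$ for many components. We repeat this $h$ times, in different layers.

**Lemma 6.** *If each component is given a valid route, the routes together contain at least $K^{h-2}$ nodes.*

**Proof.** Let $V_0$ be the set of nodes used. We may assume that $|V_0|\le n$.

Let $\mathcal P$ be a nonempty set of components and $J$ a nonempty set of consecutive layers. The parts of their routes that lie in $J$ form a family, with one member per component. Define the *density* of $(\mathcal P,J)$ as the number of members divided by the number of nodes of this family.

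Start with the set $\mathcal P_0$ of all components and with $J_0:=\{1,\dots,W\}$. The density is $n/|V_0|$. For $\ell=0,\dots,h-1$, suppose that $(\mathcal P_\ell,J_\ell)$ is given with $|J_\ell|\ge2^{h-1-\ell}$, and proceed as follows.

- Pass to a $\gamma$-balanced subfamily as in (7). There are at most $n$ nodes, so the density is multiplied by at least $n^{-\gamma}$.
- By Lemma 5, some type $(j_\ell,\zeta_\ell)$, with $j_\ell\in J_\ell$, occurs in more than a fraction $\theta$ of its members. Let $\mathcal P_{\ell+1}$ consist of the corresponding components. The density is multiplied by at least $\theta$.
- If $\ell<h-1$, let $J_{\ell+1}$ be the larger of the two parts of $J_\ell\setminus\{j_\ell\}$. It has at least $2^{h-2-\ell}$ layers. If $\ell=h-1$, let $J_h:=J_{h-1}$. Dropping layers does not lower the density.

The layers $j_0,\dots,j_{h-1}$ are distinct, and every $p\in\mathcal P_h$ satisfies $p(\xi_{j_\ell})=\zeta_\ell$ for all $\ell$. Hence $|\mathcal P_h|=1$, and the final density is at most one. Therefore

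$$1\ge(\theta n^{-\gamma})^h\,\frac n{|V_0|}.$$

Since $n^{1-\gamma h}=K^{h-1}$, (8) gives $|V_0|\ge\theta^hK^{h-1}\ge K^{h-2}$. □

**Proof of Proposition 2.** Consider a schedule of cost less than $n$; any other schedule already meets the bound. All interval costs are multiples of $n$, so this schedule uses only intervals of cost zero. Let $Z$ be its set of maintenance occasions in $\mathcal T$.

The interval lengths of component $p$ are lengths of $p$-arcs of cost zero, and they sum to $T+1$. By Lemma 2(ii), these arcs form a source–sink path in some order. This path gives a valid route for $p$.

For $t\in Z$, take a component maintained at time $t$, and consider the arcs corresponding to its intervals up to $t$. Their total length is $t$. By Lemma 2(i), their boundary $\partial_t$ depends only on $t$ and not on the component. The arcs belong to one path, so $\partial_t$ involves at most $W$ inner nodes.

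Each node $v$ of a route lies on two arcs of its path. Let $t$ be the time at which the component completes the earlier of the two corresponding intervals. Then $t\in Z$, and $v$ has a nonzero coefficient in $\partial_t$.

The routes therefore contain at most $W|Z|$ nodes. By Lemma 6, $|Z|\ge K^{h-2}/W$. Finally, $K>2W^2$ gives

$$K^{h-2}/W>2WK\cdot K^{h-4}\ge(q+1)\,n^{1-4/h}.\qquad\square$$

In the remaining two proofs we fix $h\ge\max\{5,4/\varepsilon\}$. For $\kappa\ge\kappa_0$, every $\eta$-far system then satisfies

$$\mathrm{OPT}(I(\Phi))>n^{1-\varepsilon}(q+1).\tag{9}$$

The divisibility assumption is met by padding. If a $2\eta$-far system has at least $q^\kappa$ constraints, add fewer than $q^\kappa$ copies of one of them. This at most doubles the number of constraints and leaves the system $\eta$-far.

### 5.4. Linear relaxations

We use two published results.

**Fact 1** (Grigoriev, 2001; Schoenebeck, 2008). There are constants $\eta,\delta,\Delta>0$ with the following property. For all large $\nu$, there is a $2\eta$-far 3-CNF formula with $\nu$ variables and between $\nu$ and $\Delta\nu$ clauses, together with a linear functional $\tilde{\mathbb E}$ on the multilinear polynomials of degree at most $\delta\nu$, such that:

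- $\tilde{\mathbb E}[1]=1$;
- $\tilde{\mathbb E}[f]\ge0$ for every nonnegative $f$ that depends on at most $\delta\nu$ variables;
- $\tilde{\mathbb E}[\operatorname{viol}_C]=0$ for every clause $C$.

For a nonnegative function $f$ on a Boolean cube, let $\deg_+f$ be the least $j$ such that $f$ is a sum of nonnegative functions of at most $j$ variables each. The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that sum to it.

**Fact 2** (Kothari, Meka, & Raghavendra, 2017, Theorem 1.7 of the arXiv version). There are constants $c_1,c_2>0$ and explicit surjections $g_b:\{0,1\}^b\times\{0,1\}^b\to\{-1,1\}$ with the following property. Let $f:\{-1,1\}^{\nu'}\to\mathbb R_{\ge0}$ have mean one, and let $b\ge c_2\log_2\nu'$. Then the matrix with entries $f\big(g_b(\alpha_1,\beta_1),\dots,g_b(\alpha_{\nu'},\beta_{\nu'})\big)$, indexed by $\alpha$ and $\beta$, has nonnegative rank at least

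$$2^{\,c_1b\,(\deg_+(f+1/\nu')-8\deg f)}.$$

The passage from relaxations to nonnegative rank below is that of Yannakakis (1991) and Braun, Fiorini, Pokutta, and Steurer (2015).

**Proof of Theorem 3(a).** Fix $\kappa\ge\kappa_0$, and hence $n$, and let $\nu$ be large. Pad the formula of Fact 1 to an $\eta$-far formula with $m\le2\Delta\nu$ clauses, where $q^\kappa$ divides $m$. Add unused variables, so that there are $\nu':=2n^2Wm$ variables in all. Extend $\tilde{\mathbb E}$ by fixing the unused variables to $1$. Put $b:=\lceil c_2\log_2\nu'\rceil$ and $\Sigma:=\{0,1\}^b$.

*A family of instances.* For $\alpha,\beta\in\Sigma^{\nu'}$, let $g(\alpha,\beta)$ be the Boolean assignment obtained by applying $g_b$ coordinatewise. Let $\Phi_\beta$ be the system in the variables $\alpha$ that requires, for each clause $C$, that $g(\alpha,\beta)$ satisfy $C$. Every $\Phi_\beta$ is $\eta$-far.

The nodes, the horizon $T$, the weights $w_C$ and the solutions $S_\alpha$ depend only on the alphabet and on which variables occur in each constraint. They are therefore the same for all $\beta$. By (6),

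$$\operatorname{cost}_\beta(S_\alpha)-(q+1)=f(g(\alpha,\beta)),\qquad f:=n\sum_Cw_C\operatorname{viol}_C-1.\tag{10}$$

*The matrix (10) has large rank.* By (9) and the surjectivity of $g_b$, the function $f$ is positive. Its degree is at most $3$, and its mean $F$ satisfies $0<F\le n^2Wm=\nu'/2$. Since $\tilde{\mathbb E}[f]=-1$,

$$\tilde{\mathbb E}\big[f/F+1/\nu'\big]=(-1+F/\nu')/F<0.$$

Hence $\deg_+(f/F+1/\nu')>\delta\nu$. By Fact 2, the matrix (10) has nonnegative rank at least $2^{c_1b(\delta\nu-24)}$.

*A small relaxation would give small rank.* Consider a linear relaxation of size $S$ with gap at most $n^{1-\varepsilon}$. By (9), the objective of each $I(\Phi_\beta)$ is at least $q+1$ on it. By Farkas' lemma, on the polyhedron this objective minus $q+1$ equals a nonnegative constant plus a nonnegative combination of the $S$ slacks.

For each $\alpha$, evaluate these identities at a fixed point of the polyhedron that projects to $S_\alpha$. This shows that the matrix (10) has nonnegative rank at most $S+1$. Thus

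$$\log_2(S+1)\ge c_1b\,(\delta\nu-24).$$

*Comparison with $T$.* By (5) and Lemma 2, $\log_2T\le c_3W^2b\nu/k$ for large $\nu$, where $c_3$ is an absolute constant. Hence, for all large $\nu$,

$$\frac{\log(S+1)}{\log T}\ge\frac{c_1\delta}{2c_3}\cdot\frac k{W^2}.$$

The number $W$ depends only on $\varepsilon$, while $k=2^\kappa$. So the right-hand side exceeds $\Gamma+1$ for every sufficiently large $\kappa$, and then $S>T^\Gamma$. Finally, $T\ge N-2\ge2^b$ tends to infinity with $\nu$, so infinitely many $T$ occur. □

### 5.5. Polynomial-time algorithms

**Fact 3** (Ben-Sasson & Sudan, 2008; Dinur, 2007). There are constants $c_0,\eta>0$ and a polynomial-time map from 3-CNF formulas with $m_0$ clauses to 3-CNF formulas with $O(m_0\log^{c_0}m_0)$ clauses. It maps satisfiable formulas to satisfiable ones, and unsatisfiable formulas to $2\eta$-far ones.

**Proof of Theorem 3(b).** Given a formula with $m_0$ clauses, apply Fact 3 and put

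$$\kappa:=\lceil(c_0+1)\log_2\log_2m_0\rceil .$$

For large $m_0$ we have $\kappa\ge\kappa_0$, and both $n$ and $q^\kappa=2^{O(\kappa^3)}$ are $m_0^{o(1)}$. If the new formula has fewer than $q^\kappa$ clauses, repeat it as a whole until it has at least that many. Then pad it.

The resulting system $\Phi$ has $m=O(m_0\log^{c_0}m_0)$ constraints, so $m/k=O(m_0/\log m_0)$. By (5) and Lemma 2, $T=2^{O(m_0/\log m_0)}$. The instance $I(\Phi)$ can therefore be written down in time $2^{o(m_0)}$.

If the original formula is satisfiable, (6) shows that an algorithm with factor $n^{1-\varepsilon}$ returns a schedule of cost at most $n^{1-\varepsilon}q$. If it is unsatisfiable, every schedule costs more than this, by (9). A polynomial-time algorithm with this factor would thus decide satisfiability in time $2^{o(m_0)}$, contrary to the ETH. □

## 6. Conclusions and future research

The worst-case strength of the flow model for the PMSPIC is determined by the monotonicity of the interval costs. With nondecreasing deterioration functions, and more generally with nested costs, its relaxation is within a factor of two of the optimum. With accumulating costs, it attains the factor $(1+o(1))\ln n$ over any horizon, which is the best possible in polynomial time unless P = NP.

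Without monotonicity, its gap is $n$. No polynomial-size system of further inequalities and variables brings the gap down to $n^{1-\varepsilon}$, even for time-independent costs. Under the ETH, no other polynomial-time method achieves that factor either.

The factor two refers to the total cost. Adding a large linear term $\Lambda u$ to every $M_p(u)$ in Section 5 makes these functions increasing, and adds the same constant to the cost of every schedule. For the cost in excess of that constant, the lower bounds of Theorem 3 persist.

Two questions remain open. The first is the exact integrality gap for nested costs, which we have located only in $[e/(e-1),2]$. The second concerns short horizons. The instances of Theorem 3 have $T$ far larger than $n$, and we do not know whether the factor $n^{1-\varepsilon}$ remains out of reach when $T$ is bounded by a fixed polynomial in $n$.
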